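\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Regret Analysis of Safe Pricing Mechanisms with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network operator that learns its users' price response by posting prices must keep demand within the network's limits while it learns. Hutchinson, Turan and Alizadeh gave two algorithms for this task, each with an $\tilde{\mathcal O}(T^{2/3})$ regret bound. We prove both bounds by one short argument. The consumption vectors that feasible prices can induce form a convex set, and an explicit point of this set is both certifiably safe and nearly optimal. No analysis of active constraints and no elliptical potential lemma is needed. The resulting bounds are smaller than the original ones, hold under weaker assumptions, and extend to convex constraints. We also correct the confidence radius in the case of a single basis function.
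\end{abstract}

\section{Introduction}

Operators of power and transportation networks steer demand with prices, often without knowing how users will react. A badly chosen price can overload a line or a road, so the reaction has to be learned without leaving the feasible region. Hutchinson, Turan and Alizadeh \cite{hta} model this as a bandit problem with $n$ users, each of whose demand is an unknown combination of $m$ known functions of the price. In their \emph{Safe Price Response (SPR)} problem the operator chooses the utility functions. In their \emph{Safe Utility Maximization (SUM)} problem the utilities are determined by the unknown demand curves.

The main result of \cite{hta} is a regret bound of order $n^{5/3}T^{2/3}$ for the SPR problem, which is then extended to the SUM problem. The difficulty is that the algorithm only posts prices that it can certify as safe, and one must show that some such price is nearly optimal. The original proof follows a segment in the space of the $nm$ basis function values and uses four lemmas to study where it leaves the safe set. It then treats the estimation error with the elliptical potential lemma.

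We work with the $n$ consumptions instead. A price is a scalar, so it can only move the $m$ basis functions along a curve, but it moves the consumption through a whole interval. We may therefore shift the optimal consumption a prescribed distance toward a safe one, and ask afterwards which price induces it.

Our contributions are the following:
\begin{itemize}
\item We prove the SPR bound \cite[Theorem 2]{hta} from two standard concentration inequalities and one elementary lemma. One of the three terms of the bound disappears and another is halved.
\item We obtain the SUM bound \cite[Theorem 3]{hta} from the same lemma and Fubini's theorem. Two of its four terms disappear, together with the assumptions on the derivatives of the basis functions and on the parameter dependence of the utilities.
\item We avoid a step of the original proof that fails for $m\ge2$, and we repair three points in the original statements (Remark \ref{rem:changes} and Appendix \ref{app:compare}).
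\end{itemize}

\emph{Related Work:}
The problems, the algorithms and the decomposition of the regret are those of \cite{hta}, whose arXiv version we follow for all numbering and comparisons. According to \cite{hta}, the conference paper \cite{cdc} has a simpler analysis, but only for the SPR problem with nonnegative constraint coefficients. We allow coefficients of either sign.

Mixing an optimal action with a known safe one is a standard device in safe linear bandits \cite{amani,pacchiano}. The fact that contracting a convex set toward an interior ball leaves a proportional margin is Observation 2 of Flaxman, Kalai and McMahan \cite{fkm}. We use both ideas. The intermediate value theorem also appears in \cite[Lemma 3]{hta}, as a step toward showing that some constraint is active at the optimum.

Closest to our argument is \cite{sharp}, which compares the optimum with a shrunk copy of the set of feasible responses; see also \cite{zibaie}, and the shrunk polytopes of \cite{fereydounian,chaudhary}. The analysis in \cite{sharp} is for responses that are linear in the action. It goes through a geometric quantity called sharpness, keeps the elliptical potential term, and needs an additional lower bound on the exploration time, so it does not give the bounds of \cite{hta}. What we add is the use of such a comparison point in the pricing model, the observation that its cost dominates all other errors after exploration, and the area argument for the SUM problem.

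\emph{Organization:}
Sections \ref{sec:spr} and \ref{sec:sum} treat the SPR and SUM problems. The complete proofs are in Appendices \ref{app:spr} and \ref{app:sum}. Appendix \ref{app:compare}, which the proofs do not use, explains the differences from \cite{hta}.

\emph{Notation:}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|v\|_V=\sqrt{v^\top Vv}$. The nonnegative and positive orthants are $\R^d_+$ and $\R^d_{++}$, and $e_1$ is the first coordinate vector. Monotonicity and limits of vector-valued functions are meant componentwise. Logarithmic factors are suppressed in $\tilde{\mathcal O}$.

\section{The Safe Price Response (SPR) Problem}
\label{sec:spr}

We recall the problem in Section \ref{sec:setup} and the algorithm in Section \ref{sec:alg}, and give the regret bound in Section \ref{sec:regret}.

\subsection{Problem Setup}
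\label{sec:setup}

Each user $i\in[n]$ has a known continuous non-increasing function $h_i:\R\to\R^m_+$ and an unknown nonzero parameter $\theta_i^*\in\R^m_+$. For a price vector $\gamma$ and parameters $\theta=(\theta_1,\dots,\theta_n)$, let
\[
x(\gamma,\theta)=\big(h_i(\gamma_i)^\top\theta_i\big)_{i\in[n]} .
\]
In round $t\in[T]$ a coordinator posts $\gamma^t$, the mean consumption is $x^t=x(\gamma^t,\theta^*)$, and the coordinator observes $\bar x_i^t=x_i^t+\mu_i^t$ for each $i$.

\begin{assumption}\label{as:noise}
For all $i$, $t$ and $s\in\R$, the noise satisfies $\mathbb E[e^{s\mu_i^t}\mid\mathcal F_i^{t-1}]\le e^{s^2\sigma^2/2}$, where $\mathcal F_i^{t-1}$ is generated by $\gamma_i^1,\dots,\gamma_i^t$ and $\mu_i^1,\dots,\mu_i^{t-1}$.
\end{assumption}

The network's limits form a known compact polytope
\[
\bar E=\Big\{x\in\R^n:\sum_{i=1}^n a_{ji}x_i\le c_j\ \ \forall j\in[p]\Big\}.
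\]
The feasible prices, and the consumptions that they induce, are
\[
\bar D=\{\gamma:x(\gamma,\theta^*)\in\bar E\},\quad
Y=\{x(\gamma,\theta^*):\gamma\in\bar D\}.
\]
The total utility is $F(x)=\sum_i f_i(x_i)$ for known functions $f_i$. With $x^*$ a maximizer of $F$ over $Y$, the regret is
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=F(x^*)-F(x^t).
\]

\begin{assumption}\label{as:lip}
For all $x,y\in\bar E$ and $i\in[n]$, we have $|f_i(x_i)-f_i(y_i)|\le M|x_i-y_i|$.
\end{assumption}

\begin{assumption}\label{as:resp}
For all $i$, we have $\|\theta_i^*\|\le S$. Moreover, $h_i(u)\to\infty$ as $u\to-\infty$ and $h_i(u)\to0$ as $u\to\infty$.
\end{assumption}

Thus $\theta^*$ lies in $C^0=\prod_iC_i^0$, where $C_i^0=\{\theta_i\in\R^m_+:\|\theta_i\|\le S\}$. For a margin $\zeta>0$, the initial safe set is
\[
D^0=\Big\{\gamma:\sum_{i=1}^n a_{ji}h_i(\gamma_i)^\top\theta_i\le c_j-\zeta\ \ \forall j,\ \forall\theta\in C^0\Big\},
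\]
which is contained in $\bar D$.

\begin{assumption}\label{as:init}
The set $D^0$ is nonempty, $|a_{ji}|\le\kappa$ for all $i,j$, and $\|h_i(\gamma_i)\|\le L$ for all $i$ and all $\gamma\in\bar D$. The exploration distribution $P$ on $D^0$ satisfies
\[
\lambda_-:=\min_{i\in[n]}\lambda_{\min}\Big(\mathbb E_{\gamma\sim P}\big[h_i(\gamma_i)h_i(\gamma_i)^\top\big]\Big)>0 .
\]
\end{assumption}

If the components of each $h_i$ are linearly independent on $D^0$, as is assumed in \cite{hta}, then every $P$ with support $D^0$ has $\lambda_->0$. Indeed, a null vector $v$ of the $i$th matrix makes the continuous function $v^\top h_i(\gamma_i)$ vanish on the support.

\subsection{The Algorithm}
\label{sec:alg}

Fix $\nu>0$ and $\delta\in(0,1)$, and let $\bar m=\max(m,2)$. After $t$ rounds, define
\begin{gather*}
V_i^t=\nu I+\sum_{s=1}^t h_i(\gamma_i^s)h_i(\gamma_i^s)^\top,\\
\hat\theta_i^t=[V_i^t]^{-1}\sum_{s=1}^t h_i(\gamma_i^s)\bar x_i^s,\\
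\sqrt{\beta^t}=\sigma\sqrt{\bar m\log\frac{1+tL^2/\nu}{\delta/n}}+\sqrt\nu S .
\end{gather*}
The confidence set is
\begin{equation}\label{eq:conf}
C^t=\big\{\theta\in C^0:\|\theta_i-\hat\theta_i^t\|_{V_i^t}\le\sqrt{\beta^t}\ \ \forall i\big\},
\end{equation}
and the prices that a set $C$ of parameters certifies as safe are
\[
D(C)=\{\gamma:x(\gamma,\theta)\in\bar E\ \ \forall\theta\in C\}.
\]
Algorithm \ref{alg:spr} explores for $T'$ rounds and then chooses
\begin{equation}\label{eq:ofu}
(\gamma^t,\tilde\theta^t)\in\argmax_{(\gamma,\theta)\in D(C^{t-1})\times C^{t-1}}F(x(\gamma,\theta)).
\end{equation}
As in \cite{hta}, the maxima that define $x^*$ and $\gamma^t$ are taken to be attained. If $C^{t-1}$ is empty, which does not happen on the event studied below, any price may be posted.

\begin{algorithm}[t]
\caption{Safe Price Response \cite{hta}}
\label{alg:spr}
\begin{algorithmic}[1]
\For{$t=1$ to $T'$}
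\State Post an independent sample $\gamma^t\sim P$; observe $\bar x^t$.
\EndFor
\For{$t=T'+1$ to $T$}
\State Form $C^{t-1}$ by \eqref{eq:conf}.
\State Post $\gamma^t$ from \eqref{eq:ofu}; observe $\bar x^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:changes}
Our formulation departs from \cite{hta} in three places. We require the bound $L$ only on $\bar D$ rather than on a larger set, and we allow any $P$ rather than the uniform distribution. These two changes weaken the hypotheses. We also put $\bar m$ in place of $m$ in the radius. This changes nothing for $m\ge2$, and multiplies the radius by at most $\sqrt2$ for $m=1$. Appendix \ref{app:compare} shows why a correction is needed in each place.
\end{remark}

The next lemma is the only probabilistic step. Let
\[
t_\delta=\frac{8L^2}{\lambda_-}\log\frac{nm}{\delta},\qquad
\varepsilon=\frac{2\sqrt{2\beta^T}}{\sqrt{2\nu+\lambda_-T'}} .
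\]

\begin{lemma}\label{lem:event}
Let Assumptions \ref{as:noise}, \ref{as:resp} and \ref{as:init} hold, and let $t_\delta\le T'\le T$. With probability at least $1-2\delta$, both of the following hold:
\begin{enumerate}
\item $\gamma^t\in\bar D$ and $\theta^*\in C^t$ for all $t\in[T]$;
\item $\|\theta_i-\theta_i^*\|\le\varepsilon$ for all $i$, all $T'\le t\le T$ and all $\theta\in C^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:spr}.
\end{proof}

\subsection{Regret Analysis}
\label{sec:regret}

\begin{theorem}\label{thm:spr}
Let Assumptions \ref{as:noise}--\ref{as:init} hold, and let $t_\delta\le T'\le T$. With probability at least $1-2\delta$, Algorithm \ref{alg:spr} posts only feasible prices and
\begin{equation}\label{eq:main}
R_T\le MnLST'+\frac{4\sqrt2\,(T-T')\kappa Mn^2L^2S\sqrt{\beta^T}}{\zeta\sqrt{2\nu+\lambda_-T'}} .
\end{equation}
The choice $T'=\lceil\max(n^{2/3}T^{2/3},t_\delta)\rceil$ gives $R_T\in\tilde{\mathcal O}(n^{5/3}T^{2/3})$.
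\end{theorem}

The bound in \cite[Theorem 2]{hta} is the right side of \eqref{eq:main} plus
\[
MnLST'+nM\max(LS,1)\sqrt{8(T-T')\beta^Tm\log\big(1+\tfrac{TL^2}{m\nu}\big)},
\]
so it follows from \eqref{eq:main}.

For $t>T'$ we write $r_t=r_t^I+r_t^{II}$, where
\begin{align*}
r_t^I&=F(x^*)-F(x(\gamma^t,\tilde\theta^t)),\\
r_t^{II}&=F(x(\gamma^t,\tilde\theta^t))-F(x^t).
\end{align*}
One deterministic lemma bounds both parts, in terms of
\[
\Delta=nL\varepsilon,\qquad Q=\kappa nLS/\zeta .
\]
We state it for a general objective so that it also serves in Section \ref{sec:sum}.

\begin{lemma}\label{lem:round}
Let Assumptions \ref{as:resp} and \ref{as:init} hold. Let $C$ contain $\theta^*$, with $\|\theta_i-\theta_i^*\|\le\varepsilon$ for all $\theta\in C$ and all $i$. Let $\Phi:\bar E\to\R$ be $M$-Lipschitz for $\|\cdot\|_1$, and let $(\tilde\gamma,\tilde\theta)$ maximize $\Phi(x(\gamma,\theta))$ over $D(C)\times C$. Then, for every $y\in Y$,
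\begin{align}
\Phi(y)-\Phi(x(\tilde\gamma,\tilde\theta))&\le QM\Delta,\label{eq:one}\\
\Phi(x(\tilde\gamma,\tilde\theta))-\Phi(x(\tilde\gamma,\theta^*))&\le M\Delta.\label{eq:two}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:spr}. The idea is that $\Delta$ bounds the uncertainty in the consumption at any feasible price, while $\bar E$ contains a ball of radius $\zeta/\kappa$ around an initially safe consumption. Moving $y$ a fraction $\kappa\Delta/\zeta$ of the way to the center of this ball creates a margin of $\Delta$, which is enough for certification. The size of the ball also forces $Q\ge1$. Hence \eqref{eq:two} is dominated by \eqref{eq:one}, and a finer bound on $r_t^{II}$ is unnecessary.

\section{The Safe Utility Maximization (SUM) Problem}
\label{sec:sum}

Here the utilities depend on $\theta^*$, so the coordinator optimizes an estimated objective. The only new task is to bound the cost of doing so.

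\subsection{Problem Setup}

Prices now range over $(0,\infty)$, and the following assumption takes the place of Assumption \ref{as:resp}.

\begin{assumption}\label{as:resp2}
Each $h_i:(0,\infty)\to\R^m_+$ is continuous and strictly decreasing, with $h_i(u)\to\infty$ as $u\downarrow0$ and $h_i(u)\to0$ as $u\to\infty$. Also, $\|\theta_i^*\|\le S$ and $\mathbf 1^\top\theta_i^*\ge\rho$ for some $\rho>0$.
\end{assumption}

We add the condition $\mathbf 1^\top\theta_i\ge\rho$ to the definition of $C_i^0$, and define $D^0$ and $C^t$ from the new $C^0$ as before. For $\theta_i\in C_i^0$, the demand curve $u\mapsto h_i(u)^\top\theta_i$ is a continuous decreasing bijection of $(0,\infty)$. Its inverse is denoted by $g_i(\cdot,\theta_i)$.

The utility $f_i(\cdot,\theta_i)$ is a differentiable function on $(0,\infty)$ for which the demand maximizes profit:
\begin{equation}\label{eq:profit}
h_i(u)^\top\theta_i=\argmax_{\tau>0}\big(f_i(\tau,\theta_i)-u\tau\big)\quad\forall u>0 .
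\end{equation}
Let $F_\theta(x)=\sum_if_i(x_i,\theta_i)$. The optimum $x^*$ and the regret are defined with $F=F_{\theta^*}$. Assumption \ref{as:lip} is replaced by the following.

\begin{assumption}\label{as:gamma}
We have $\bar E\subset\R^n_{++}$. For all $x\in\bar E$, $\theta\in C^0$ and $i\in[n]$, we have $g_i(x_i,\theta_i)\le\Gamma$ and $\|h_i(g_i(x_i,\theta_i))\|\le L$.
\end{assumption}

This is part of \cite[Assumption 7]{hta}, where the inclusion is implicit because $g_i$ is defined only for positive arguments.\footnote{If the bounds are imposed only on $\bar E\cap\R^n_{++}$, the inclusion still follows. The set $\bar E$ is convex and contains the positive point $x(\gamma,\theta^*)$ for any $\gamma\in D^0$, while $g_i(\tau,\theta_i)\to\infty$ as $\tau\downarrow0$.} We omit the rest of that assumption, which bounds $h_i'$ away from zero and requires a Lipschitz dependence of $f_i$ on $\theta_i$ at a base point.

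\subsection{The Algorithm}

The SUM algorithm of \cite{hta} differs from Algorithm \ref{alg:spr} only in its objective. In each round $t>T'$ it picks any $\check\theta^t\in C^{t-1}$ and solves \eqref{eq:ofu} with $F_{\check\theta^t}$ in place of $F$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:sum}
Let Assumptions \ref{as:noise} and \ref{as:init}--\ref{as:gamma} hold. Then the conclusions of Theorem \ref{thm:spr} hold for the SUM algorithm, with $\Gamma$ in place of $M$.
\end{theorem}

The bound in \cite[Theorem 3]{hta} is the original SPR bound with $M=\Gamma$, plus a fourth nonnegative term for the error in the objective. It therefore follows from Theorem \ref{thm:sum}. The next lemma shows that the error in the objective is small enough to be absorbed.

\begin{lemma}\label{lem:area}
Let Assumptions \ref{as:resp2} and \ref{as:gamma} hold, and let $\theta,\theta'\in C^0$. Then $F_\theta$ is $\Gamma$-Lipschitz on $\bar E$ for $\|\cdot\|_1$, and for all $x,y\in\bar E$,
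\begin{multline*}
\big|[F_\theta(y)-F_\theta(x)]-[F_{\theta'}(y)-F_{\theta'}(x)]\big|\\
\le\Gamma L\sum_{i=1}^n\|\theta_i-\theta_i'\| .
\end{multline*}
\end{lemma}

Both results are proved in Appendix \ref{app:sum}. For each user, the error is at most an area between two demand curves. We measure this area along the price axis, as in the classical computation of consumer surplus, because at a fixed price the demand is linear in the parameter.

\section{Conclusion}

Both regret bounds of \cite{hta} follow from one convex combination in the space of consumptions. The constraints enter only through the convexity of $\bar E$ and the ball \eqref{eq:ball}. Theorems \ref{thm:spr} and \ref{thm:sum} therefore remain true for constraints $\varphi_j(x)\le c_j$ with $\varphi_j$ convex and $\kappa$-Lipschitz for $\|\cdot\|_1$, when $D^0$ is defined with the same margin $\zeta$. This covers the convex case of the nonlinear constraints left open in \cite{hta}.

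The argument has two limitations. It does not apply to nonconvex constraints. It also uses only the accuracy gained during exploration, so it cannot give a rate better than $T^{2/3}$.

\appendices

\section{Proof of Theorem \ref{thm:spr}}
\label{app:spr}

\subsection{Confidence sets (proof of Lemma \ref{lem:event})}

We use two standard results.

\begin{fact}[{\cite[Theorem 2, first bound]{aps}}]\label{fact:aps}
Let $(\mathcal F_t)$ be a filtration. Let $X_t\in\R^m$ be $\mathcal F_{t-1}$-measurable, and let $\eta_t$ be $\mathcal F_t$-measurable and $\sigma$-subgaussian given $\mathcal F_{t-1}$. For a fixed $\vartheta$ with $\|\vartheta\|\le S$, put $V_t=\nu I+\sum_{s\le t}X_sX_s^\top$ and $\hat\vartheta_t=V_t^{-1}\sum_{s\le t}X_s(X_s^\top\vartheta+\eta_s)$. With probability at least $1-\delta'$, for all $t$,
\[
\|\hat\vartheta_t-\vartheta\|_{V_t}\le\sigma\sqrt{\log\det(V_t/\nu)+2\log(1/\delta')}+\sqrt\nu S .
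\]
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{tropp}}]\label{fact:tropp}
Let $Z$ be a sum of finitely many independent positive semidefinite $m\times m$ random matrices, each with largest eigenvalue at most $R$, and let $\lambda=\lambda_{\min}(\mathbb EZ)$. Then
\[
\Pr\big(\lambda_{\min}(Z)\le\lambda/2\big)\le m(2/e)^{\lambda/(2R)}\le me^{-\lambda/(8R)} .
\]
\end{fact}

For each user, apply Fact \ref{fact:aps} with $\delta'=\delta/n$. Also apply Fact \ref{fact:tropp} to $V_i^{T'}-\nu I$, with $R=L^2$ and $\lambda\ge\lambda_-T'\ge8L^2\log(nm/\delta)$. With probability at least $1-2\delta$, every user satisfies the bound of Fact \ref{fact:aps} and $\lambda_{\min}(V_i^{T'})\ge\nu+\lambda_-T'/2$. We work on this event.

Suppose that $\gamma^1,\dots,\gamma^t\in\bar D$, which is true for $t\le T'$. Then $\det(V_i^t/\nu)\le(1+tL^2/\nu)^m$, so the radius in Fact \ref{fact:aps} is at most $\sqrt{\beta^t}$ and $\theta^*\in C^t$. If $T'\le t<T$, it follows that $\gamma^{t+1}\in D(C^t)\subset\bar D$. Induction gives the first claim.

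For $T'\le t\le T$ and $\theta\in C^t$, the matrix $V_i^t-V_i^{T'}$ is positive semidefinite, so the triangle inequality gives
\[
\sqrt{\nu+\lambda_-T'/2}\,\|\theta_i-\theta_i^*\|\le\|\theta_i-\theta_i^*\|_{V_i^t}\le2\sqrt{\beta^T}.
\]
This is the second claim.\hfill$\square$

\subsection{Preliminary analysis}

The range $J_i$ of $u\mapsto h_i(u)^\top\theta_i^*$ is an interval by continuity, and it contains $(0,\infty)$ by Assumption \ref{as:resp}. Each user receives a separate price, so $Y=\bar E\cap\prod_iJ_i$. Together with the bounds $L$ and $S$, this shows that
\begin{equation}\label{eq:Y}
Y\text{ is a convex subset of }[0,LS]^n .
\end{equation}

Fix $\gamma^0\in D^0$, and put $x^0=x(\gamma^0,\theta^*)\in Y$ and $w=\zeta/\kappa$. Every constraint has slack at least $\zeta$ at $x^0$, so
\begin{equation}\label{eq:ball}
x^0+v\in\bar E\quad\text{whenever }\|v\|_1\le w .
\end{equation}
In particular $x^0+we_1\in Y$. By \eqref{eq:Y} this gives $w\le LS$, and hence $Q=nLS/w\ge1$.

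\subsection{Bounding $r_t^I$ and $r_t^{II}$ (proof of Lemma \ref{lem:round})}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
\|x(\gamma,\theta)-x(\gamma,\theta^*)\|_1\le\Delta\quad\forall\gamma\in\bar D,\ \theta\in C .
\end{equation}
Since $\tilde\gamma\in D(C)\subset\bar D$, and both points in \eqref{eq:two} lie in $\bar E$, this proves \eqref{eq:two}.

Let $\alpha=\Delta/w$, so that the right side of \eqref{eq:one} is $\alpha MnLS$. If $\alpha\ge1$, then \eqref{eq:one} follows by comparing $(\tilde\gamma,\tilde\theta)$ with $(\tilde\gamma,\theta^*)$ and using \eqref{eq:Y}. Otherwise, let
\[
z=(1-\alpha)y+\alpha x^0 .
\]
By \eqref{eq:Y}, we have $z=x(\gamma,\theta^*)$ for some $\gamma\in\bar D$. For each $\theta\in C$, \eqref{eq:err} lets us write $x(\gamma,\theta)=z+\alpha v$ with $\|v\|_1\le w$. Thus, by \eqref{eq:ball} and convexity,
\[
x(\gamma,\theta)=(1-\alpha)y+\alpha(x^0+v)\in\bar E .
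\]
So $\gamma\in D(C)$, and $(\gamma,\theta^*)$ competes in the maximization. As $\|y-z\|_1=\alpha\|y-x^0\|_1\le\alpha nLS$, we conclude that
\[
\Phi(x(\tilde\gamma,\tilde\theta))\ge\Phi(z)\ge\Phi(y)-\alpha MnLS,
\]
which is \eqref{eq:one}.\hfill$\square$

\subsection{Complete regret bound}

Work on the event of Lemma \ref{lem:event}. For $t\le T'$, both $x^*$ and $x^t$ lie in $Y$, so $r_t\le MnLS$ by \eqref{eq:Y}. For $t>T'$, Lemma \ref{lem:round} with $C=C^{t-1}$, $\Phi=F$ and $y=x^*$ gives
\[
r_t\le(Q+1)M\Delta\le2QM\Delta=\frac{4\sqrt2\,\kappa Mn^2L^2S\sqrt{\beta^T}}{\zeta\sqrt{2\nu+\lambda_-T'}} .
\]
Summing over $t$ proves \eqref{eq:main}.

The two terms of \eqref{eq:main} are $\mathcal O(nT')$ and $\tilde{\mathcal O}(n^2T/\sqrt{T'})$, and both are $\tilde{\mathcal O}(n^{5/3}T^{2/3})$ for the stated $T'$. If that $T'$ exceeds $T$, then every round explores, and $R_T\le MnLST'$ gives the same rate.\hfill$\square$

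\section{Proof of Theorem \ref{thm:sum}}
\label{app:sum}

\subsection{Changing the objective (proof of Lemma \ref{lem:area})}

It suffices to treat one user, so we drop the index $i$. Let $a\le b$ be that user's coordinates of $x$ and $y$, in increasing order. Since $\bar E$ is convex, the bounds of Assumption \ref{as:gamma} hold at every $\tau\in[a,b]$.

The first-order condition for \eqref{eq:profit} at $u=g(\tau,\theta)$ says that $\partial_\tau f(\tau,\theta)=g(\tau,\theta)$. Hence
\[
f(b,\theta)-f(a,\theta)=\int_a^bg(\tau,\theta)\,d\tau ,
\]
and $0<g\le\Gamma$ gives the Lipschitz bound.

The integrals for $\theta$ and $\theta'$ differ by at most the area of
\[
A=\{(\tau,u):\tau\in[a,b],\ u\text{ between }g(\tau,\theta)\text{ and }g(\tau,\theta')\}.
\]
Take $(\tau,u)\in A$, say with $g(\tau,\theta)\le u\le g(\tau,\theta')$; the other order is symmetric. Then $0<u\le\Gamma$. Since $h$ is nonnegative and decreasing,
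\[
\|h(u)\|\le\|h(g(\tau,\theta))\|\le L,\qquad h(u)^\top\theta\le\tau\le h(u)^\top\theta' .
\]
So the slice of $A$ at price $u$ is empty unless $u\in(0,\Gamma]$, and its length is at most $L\|\theta-\theta'\|$. By Fubini's theorem, $A$ has area at most $\Gamma L\|\theta-\theta'\|$.\hfill$\square$

\subsection{Complete regret bound}

The proofs of Lemmas \ref{lem:event} and \ref{lem:round} use Assumption \ref{as:resp} only to know that $\theta^*\in C^0$ and $(0,\infty)\subset J_i$. Both facts follow from Assumption \ref{as:resp2}, and Lemma \ref{lem:event} does not involve the objective. The two lemmas therefore apply here.

Since $\bar E\subset\R^n_{++}$, we now have $Y=\bar E$. Both points $x^0\pm we_1$ thus lie in $Y$, so $2w\le LS$ and $Q\ge2$.

Work on the event of Lemma \ref{lem:event}. Each exploration round costs at most $\Gamma nLS$, by \eqref{eq:Y} and Lemma \ref{lem:area}. For $t>T'$, apply Lemma \ref{lem:area} to $\theta^*$ and $\check\theta^t$, and then Lemma \ref{lem:round} with $\Phi=F_{\check\theta^t}$ and $M=\Gamma$:
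\begin{align*}
r_t&\le F_{\check\theta^t}(x^*)-F_{\check\theta^t}(x^t)+\Gamma\Delta\\
&\le(Q+2)\Gamma\Delta\le2Q\Gamma\Delta .
\end{align*}
These are the per-round bounds of Appendix \ref{app:spr} with $M=\Gamma$, and they are summed in the same way.\hfill$\square$

\section{Comparison with the Original Formulation}
\label{app:compare}

\subsection{The bound on the basis functions}

Assumption 4 of \cite{hta} requires $\|h_i(\gamma_i)\|\le L$ on
\[
\hat D^0=\{\gamma:x(\gamma,\theta)\in\bar E\text{ for some }\theta\in C^0\}\supset\bar D .
\]
In the SPR problem $0\in C^0$, so a nonempty $D^0$ forces $c_j\ge\zeta$ for all $j$, and then $\hat D^0=\R^n$. This contradicts the unboundedness of $h_i$. Read literally, the hypotheses of \cite[Theorem 2]{hta} are therefore never met.

We make no use of this contradiction. On $\bar D$ a finite $L$ always exists, because the compactness of $\bar E$ and Assumption \ref{as:resp} bound the feasible prices from below.

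\subsection{The exploration distribution}

In the SPR problem, $\gamma\in D^0$ exactly when
\[
S\sum_i\max(a_{ji},0)\|h_i(\gamma_i)\|\le c_j-\zeta\quad\forall j .
\]
Raising prices preserves this condition, so $D^0$ has infinite volume and carries no uniform distribution. In the SUM problem the uniform distribution may exist. Theorem \ref{thm:sum} then covers it whenever $t_\delta$ is finite.

\subsection{The radius when $m=1$}

The radius in \cite{hta} is the simplified one from \cite[Theorem 2]{aps}. Deriving it from Fact \ref{fact:aps} uses $2\log(n/\delta)\le m\log(n/\delta)$, which needs $m\ge2$.

For $m=1$ that radius is too small. Take $n=1$, $\theta^*=S$, independent $\mathcal N(0,\sigma^2)$ noise and $T'=\lceil t_\delta\rceil$, and write $V=V_1^{T'}$. Given the exploration prices, $\sqrt V(\hat\theta_1^{T'}-S)$ is Gaussian with mean $-\nu S/\sqrt V$ and variance $\sigma^2(1-\nu/V)$. The set $C^{T'}$ is empty if this variable exceeds the radius.

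As $\delta\to0$, the uncorrected radius is $(1+o(1))\sigma\sqrt{\log(1/\delta)}$, and $V\ge\lambda_-T'/2\to\infty$ with probability at least $1-\delta$. So \eqref{eq:ofu} is undefined with probability at least $\delta^{1/2+o(1)}$, which exceeds $2\delta$ for small $\delta$.

If the uncorrected radius is kept, our proofs apply with $\delta'=\sqrt{\delta/n}$ in Fact \ref{fact:aps}. They give the same bounds with probability at least $1-\delta-\sqrt{n\delta}$.

\subsection{The segment in the original proof}

The proof of \cite[Lemma 5]{hta} treats every nonnegative vector that satisfies the robust constraints as the vector of basis function values at some price. This fails for $m\ge2$. For example, the values of $h_i(u)=(e^{-u},e^{-2u})$ lie on a parabola, so no interior point of a chord is attained. Our proof only needs a price that attains the scalar consumption $z_i$, and \eqref{eq:Y} provides one.

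\end{document}
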